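\documentclass{article}
\usepackage{times,amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\def\qed{\hspace*{\fill}{\large$\square$}}
\let\le\leqslant
\let\ge\geqslant
\let\eps\varepsilon

\begin{document}

\title{Partial sorting with a given number of covers\\
\large\em What large sparse posets look like, and how to learn them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $r\ge2$, and let $m$ lie between an explicit multiple of $n^{1+1/r}(\ln n)^{1/r}$ and $o(n^{1+1/(r-1)})$. Almost every partial order with $n$ elements and $m$ covering pairs is shown to have exactly $r+1$ levels, with sizes asymptotically in the ratio $1:2:\dots:2:1$, and no covering pair between the extreme levels. The threshold for this shape is sharp. Thus the three-level shape of Kleitman and Rothschild is the first of an infinite series. Learning such a poset takes $n^2/r^2+o(n^2)$ pairwise comparisons on average, and a single algorithm attains this optimum for all $r$.

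~

\noindent
{\bf Key words:} average-case, Hasse diagram, phase transition, random poset, sorting.
\end{abstract}

\section{Introduction}

In partial sorting, an unknown partial order on $n$ elements has to be determined by asking, for one pair at a time, whether $x<y$, $y<x$, or neither. The problem goes back to Faigle and Tur\'an \cite{FT}, and for posets of width $w$ its worst-case complexity is $\Theta(n(w+\log n))$ \cite{DKMRV}. Heitzig \cite{H} found that the average over all posets is $n^2/4+o(n^2)$. His lower bound counts the covering and anti-covering pairs, which every algorithm must compare, and his algorithm exploits the theorem of Kleitman and Rothschild \cite{KR} that almost all posets have three levels in the ratio $1:2:1$.

These posets have about $n^2/8$ covering pairs, so the result says nothing about posets with a sparse Hasse diagram. Let $\mathcal P(n,m)$ be the set of partial orders on a fixed $n$-element set with exactly $m$ covering pairs, and let $e(n,m)$ be the least average number of comparisons needed to learn a member of $\mathcal P(n,m)$. The information-theoretic lower bound is now only $O(m\log n)$, while the upper bound in terms of width is quadratic. To decide between them one has to know what a typical member of $\mathcal P(n,m)$ looks like.

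This paper answers both questions. For $r\ge2$ put
\[ m_r:=C_r\,n^{1+1/r}(\ln n)^{1/r},\qquad
   C_r:=\frac{r-1}{2r}\big((r+1)r^{r-2}\big)^{1/r}, \]
and call a poset {\em $r$-layered} if it can be partitioned into sets $L_0,\dots,L_r$ such that every covering pair leads from some $L_i$ to some $L_j$ with $0<j-i<r$. If $(1+\eps)m_r\le m\ll n^{1+1/(r-1)}$, then almost every poset in $\mathcal P(n,m)$ is $r$-layered, the $L_i$ are its levels, the two extreme levels have about $n/2r$ elements each, and the others about $n/r$. If $n^{1+1/r}\ll m\le(1-\eps)m_r$, almost none is $r$-layered (Theorem~\ref{thm:shape}). In the former range,
\[ e(n,m)=\frac{n^2}{r^2}+o(n^2). \]
The lower bound holds even for algorithms that know $m$ and may err (Theorem~\ref{thm:lower}). The upper bound is attained by a deterministic polynomial-time algorithm that does not know $m$, works in two rounds, and is correct on all posets. The same algorithm needs only $o(n^2)$ comparisons if $n\ln n\ll m\le n^{1+o(1)}$ (Theorem~\ref{thm:alg}).

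In particular, for $m=n^{1+\gamma+o(1)}$ with $0<\gamma<1$ and $1/\gamma$ not an integer, $e(n,m)/n^2$ converges to the step function $\lceil1/\gamma\rceil^{-2}$. Table~\ref{tab:1} lists its first steps. We do not determine $e(n,m)$ in the windows between order $n^{1+1/r}$ and $m_r$, nor for $m=O(n\ln n)$ or $m=\Theta(n^2)$.

\begin{table}[ht]
\caption{Typical posets with $n^{1+\gamma}$ covering pairs}\label{tab:1}
\begin{center}
\begin{tabular}{l|l|l|l|l}
$r$ & range of $\gamma$ & $C_r$ & ratio of the levels & comparisons\\\hline
2 & $(1/2,1)$ & 0.433 & $1:2:1$ & $n^2/4$\\
3 & $(1/3,1/2)$ & 0.763 & $1:2:2:1$ & $n^2/9$\\
4 & $(1/4,1/3)$ & 1.122 & $1:2:2:2:1$ & $n^2/16$\\
5 & $(1/5,1/4)$ & 1.503 & $1:2:2:2:2:1$ & $n^2/25$
\end{tabular}
\end{center}
\end{table}

The closest earlier work on posets prescribes the proportion of {\em comparable} pairs. This model is due to Dhar \cite{D}, and Pr\"omel, Steger, and Taraz \cite{PST} showed that it has infinitely many phase transitions. Certain layered posets with $\Theta(n^2)$ covering pairs are counted in \cite{MSS}, and Bollob\'as, Brightwell, and Ne\v set\v ril \cite{BBN} studied how far a sparse random graph is from being a covering graph. Our $m_2$ equals the threshold of Osthus, Pr\"omel, and Taraz \cite{OPT} above which triangle-free graphs are typically bipartite. From its extension to $K_{r+1}$-free graphs by Balogh, Morris, Samotij, and Warnke \cite{BMSW} we take the plan of the proof: find the shape approximately, then treat vertices with many and with few misplaced edges separately.

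Two difficulties are new here. An $r$-partite graph is automatically $K_{r+1}$-free, but for $r\ge3$ a layered digraph of our density is almost never a Hasse diagram, so all probabilities have to be estimated conditionally on a very rare event. Also, the partition of the covering graph does not determine the levels.

\section{Layered diagrams}

Fix $r\ge2$ and an $n$-element set $V$, where $n$ is large. An $o$-term in a hypothesis or definition stands for a bound by some fixed sequence, and conclusions are uniform over all objects obeying that bound. Put
\[ d:=\frac mn,\quad t:=\Big(1-\frac1r\Big)\frac{n^2}2,\quad p:=\frac mt,\quad
   \delta:=\frac{d^{r-1}}n,\quad \mu:=\Big(\frac nr\Big)^{r-1}p^r. \]
Then $2d\le pn\le4d$ and $\mu=\Theta(\delta d)$. In this section we assume only that $d\to\infty$ and $\delta\to0$.

We identify a poset with its {\em diagram}, the set of arcs $(x,y)$ such that $y$ covers $x$. An oriented graph is a diagram if and only if every cycle, traversed in either direction, has at least two backward arcs. Graphs and paths are regarded as sets of edges.

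A {\em colouring} is a map $c:V\to\mathbb Z_r$. It is {\em balanced} if each class $V_i:=c^{-1}(i)$ has $n/r+o(n)$ elements. Let $K_c$ be the complete $r$-partite graph with these classes, so that $|K_c|\le t$. The {\em advance} of a step from $x$ to $y$ in $K_c$ is the number in $\{1,\dots,r-1\}$ congruent to $c(y)-c(x)$, and the advance of a walk is the sum over its steps. A {\em unit path} has only steps of advance $1$. A cycle is {\em short} if it has advance $r$ in one of its directions, in which case its length is at most $r$.

A {\em layering} is a map $L:V\to\mathbb Z$. It has the levels $L_i:=L^{-1}(i)$ and the colouring $c:=L\bmod r$. Put
\[ T_L:=\{(x,y):0<L(y)-L(x)<r\}. \]
We identify subsets of $T_L$ with subgraphs of $K_c$, and call the pairs in $M_L:=K_c\setminus T_L$ {\em missing}. There are no missing pairs if $L$ has values in $\{0,\dots,r\}$. The advance of a step in $T_L$ is the change of level if the step is forward, and $r$ more if it is backward. Hence a walk in $T_L$ from $x$ to $y$ with $b$ backward arcs satisfies
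\begin{equation}\label{eq:adv}
 \mbox{advance}=L(y)-L(x)+rb.
\end{equation}
In particular, a subset of $T_L$ is a diagram if and only if it has no short cycle. That this depends only on $c$ is an instance of the invariance of diagrams under pushing down \cite{P}.

The following definitions involve two constants $B$ and $\eta$. Let $\mathcal A_j(c)$ be the set of subgraphs of $K_c$ with $j$ edges, maximum degree at most $Bd$, and no short cycle, and put $a_j=a_j(c):=|\mathcal A_j(c)|$. Put $\Delta:=\lfloor\eta/\delta\rfloor$. A {\em test family} is a set $\Pi$ of paths in $K_c$ consisting of $o(n^2)$ single edges and of paths of lengths $2,\dots,2r-1$ whose two ends are adjacent in some fixed graph $\Phi$ of maximum degree at most $\Delta$. Define
\[ \alpha_\pi:=\min\{1,(pn/r)^{r-|\pi|}\}\quad\mbox{and}\quad
   \Sigma(\Pi):=\sum_{\pi\in\Pi}\alpha_\pi p^{|\pi|}. \]
For balanced $c$, $r\le\ell<2r$, and distinct $x,y$ with $c(y)-c(x)\equiv\ell$, the unit paths of length $\ell$ from $x$ to $y$ together contribute $(1+o(1))\mu$ to this sum.

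The first lemma is a Janson-type inequality for the uniform distribution on $\mathcal A_j(c)$. It adds one test at a time as in \cite{BS}, with double counting in place of a correlation inequality.

\begin{lemma}\label{lem:tests}
For $0<\kappa\le1/10$ there are $B\ge110$ and $\eta>0$ such that the following holds for all balanced $c$.

(a) $(1-\kappa)ta_i\le(i+1)a_{i+1}\le ta_i$ for $0\le i<m$.

(b) If $m-o(m)\le j\le m$, $G$ is uniform in $\mathcal A_j(c)$, and $\Pi$ is a test family, then
\[ e^{-(1+\kappa)\Sigma(\Pi)}\le
   \mathbb E\prod_{\pi\in\Pi,\ \pi\subseteq G}(1-\alpha_\pi)\le e^{-(1-\kappa)\Sigma(\Pi)}. \]
This expectation is at least the probability that $G$ contains no test, with equality if no test is longer than $r$.
\end{lemma}
{\em Proof.}
Choose $B$ and then $\eta$ so that $\rho:=1/B+B^{2r}\eta$ is sufficiently small compared to $\kappa$. Implied constants in this proof depend only on $r$. Note that $\alpha_\pi=O(d^{r-|\pi|})$.

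Order the tests by decreasing length and fix an initial segment, possibly empty. For $G\in\bigcup_i\mathcal A_i(c)$, let $W(G)$ be the product of $1-\alpha_\pi$ over the tests $\pi\subseteq G$ in this segment, and put $W(G):=0$ for all other $G$. Then $W$ is decreasing. Put $Z_i:=\sum_{|G|=i}W(G)$.

Consider adding an edge of $K_c$ to some $G\in\mathcal A_i(c)$, $i<m$. The degree bound rules out $O(n^2/B)$ pairs. At most $rn(Bd)^{r-1}=o(n^2)$ pairs are already present or would close a short cycle. At most $\Delta n\ell(Bd)^{\ell-1}$ tests of length $\ell\ge2$ have exactly one edge outside $G$, so the sum of $\alpha_\pi$ over all tests with one edge outside $G$ is $O(B^{2r}\eta n^2)$. Since $|K_c|=t-o(n^2)$, it follows that $\sum_{f\in K_c\setminus G}W(G\cup\{f\})\ge(1-O(\rho))tW(G)$. Summing over $G$ gives
\[ (1-O(\rho))tZ_i\le(i+1)Z_{i+1}\le tZ_i. \]
This proves (a) and shows that $Z_0,\dots,Z_m$ are positive. Let $\nu_i$ be the distribution $W/Z_i$ on graphs with $i$ edges. For $i=m-o(m)$ and edge sets $S$ of bounded size,
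\begin{equation}\label{eq:spread}
 \nu_i(S\subseteq G)\le Z_{i-|S|}/Z_i=(1+O(\rho))p^{|S|}.
\end{equation}

Let $\pi$ be the next test. We claim that $\nu_j(\pi\subseteq G)=(1+O(\rho))p^{|\pi|}$, where only the lower bound remains to be shown. Draw $G$ from $\nu_{j-|\pi|}$. By (\ref{eq:spread}) and Markov's inequality, some vertex of $\pi$ has degree above $Bd-2$ with probability $O(1/B)$, and two vertices of $\pi$ are joined in $G$ by a path of length less than $r$ with probability $O(\delta)$. If neither happens, then $G$ is disjoint from $\pi$, $G\cup\pi\in\mathcal A_j(c)$, and
\[ W(G\cup\pi)\ge W(G)\Big(1-\sum_{\pi'}\alpha_{\pi'}\mathbf 1[\pi'\setminus\pi\subseteq G]\Big), \]
where $\pi'$ runs over the earlier tests that share an edge with $\pi$.

Such a $\pi'$ is not contained in $\pi$, because it is at least as long. Suppose it has length $\ell$ and $i$ edges outside $\pi$, so that $1\le i<\ell$. If one of its end edges lies in $\pi$, there are $O(\Delta)$ choices for its ends and $O(n^{i-1})$ for the other vertices. Otherwise the $i$ edges form at least two segments, and there are $O(\Delta n)$ choices for the ends and $O(n^{i-2})$ for the other vertices. By (\ref{eq:spread}), the expectation of the above sum is therefore
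\[ \sum_{\ell}\sum_{1\le i<\ell}O(d^{r-\ell}\Delta n^{i-1}p^i)=O(\Delta\delta)=O(\rho). \]
Thus $Z_j\,\nu_j(\pi\subseteq G)\ge(1-O(\rho))Z_{j-|\pi|}$, which proves the claim.

Adding $\pi$ to the segment multiplies $Z_j$ by $1-\alpha_\pi\nu_j(\pi\subseteq G)=\exp\big(-(1+O(\rho))\alpha_\pi p^{|\pi|}\big)$. The product of these factors is the expectation in (b).\qed

\section{The approximate shape}

In this section and the next, assume that $n^{1+1/r}\ll m\ll n^{1+1/(r-1)}$, that is, $\mu\to\infty$ and $\delta\to0$.

Give each set $S$ the {\em weight} $p^{|S|}$, and each family the sum of the weights of its members. By Lemma~\ref{lem:tests}(a), $a_mp^m\ge(1-\kappa)^mm^m/m!$. Since $\kappa$ is arbitrary, $\mathcal P(n,m)$ has weight at least $e^{m-o(m)}$. We therefore call a family {\em negligible} if its weight is at most $e^{(1-\beta)m}$ for a constant $\beta>0$. Such a family contains almost no member of $\mathcal P(n,m)$.

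For $Y\subseteq X$ and $\Lambda\ge1$, the subsets of $X$ with at least $i$ elements in $Y$ have weight at most
\begin{equation}\label{eq:tail}
 \Lambda^{-i}(1+\Lambda p)^{|Y|}(1+p)^{|X\setminus Y|}\le\Lambda^{-i}\exp(\Lambda p|Y|+p|X\setminus Y|).
\end{equation}
Similarly, for $\eps\le1$, the subsets of $X$ with at most $i$ elements have weight at most
\begin{equation}\label{eq:small}
 \eps^{-i}\exp(\eps p|X|).
\end{equation}
In particular, the sets of $o(m)$ out of $O(n^2)$ elements have weight $e^{o(m)}$. So a family stays negligible if we allow $o(m)$ arbitrary arcs to be added to its members. A union of $n^{O(n)}$ negligible families with the same $\beta$ is also negligible.

We use the container theorem \cite[Theorem~2.2]{BMS} (see also \cite{ST}) in the following form. {\em For all $\ell,C,\xi$ there is $C'$ with this property. Let an $\ell$-uniform hypergraph have $v$ vertices and $h$ edges, let $0<\tau<1$, and suppose that any $j$ vertices lie in at most $C\tau^{j-1}h/v$ edges, for $1\le j\le\ell$. Then there is a map $f$ such that every independent set $I$ has a subset $S$ with $|S|\le C'\tau v$ and $I\subseteq S\cup f(S)$, where $f(S)$ spans at most $\xi h$ edges.}

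In both applications, the vertices are $\Theta(n^2)$ pairs and the edges are $\Theta(n^\ell)$ cycles of a length $\ell\ge r+1$. Any $j<\ell$ pairs lie in $O(n^{\ell-j-1})$ cycles, and $\ell$ pairs lie in at most one. Hence $\tau=n^{1/r-1}$ is admissible, and $|S|=O(n^{1+1/r})=o(m)$.

If $V$ is linearly ordered, a cycle $x_1x_2\dots x_\ell$ with $x_1<\dots<x_\ell$ is called {\em monotone}. A diagram has no monotone cycle with respect to any of its linear extensions.

\begin{lemma}\label{lem:stab}
For $\eps>0$ there is $\xi>0$ with the following property. Let $X$ be a graph on the linearly ordered set $V$, oriented upwards, with at least $t-\xi n^2$ edges and at most $\xi n^\ell$ monotone $\ell$-cycles for $\ell=r+1,r+2$. Then $|X\setminus T_L|\le\eps n^2$ for some $L:V\to\{0,\dots,r\}$.
\end{lemma}
{\em Proof.}
It suffices to consider a sequence of such graphs with $\xi=o(1)$. Every $K_{r+1}$ contains a monotone $(r+1)$-cycle. By the removal lemma \cite{EFR} and the stability theorem \cite{S}, a graph with $o(n^{r+1})$ copies of $K_{r+1}$ and at least $t-o(n^2)$ edges differs in $o(n^2)$ edges from some balanced $K_c$. This $K_c$ then has $o(n^\ell)$ monotone $\ell$-cycles for both values of $\ell$.

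Fix an integer $k>3/\eps$, cut each colour class into $k$ consecutive groups of almost equal size, and mark a random vertex in each group. With probability $1-o(1)$ the marked vertices span no monotone cycle of length $r+1$ or $r+2$ in $K_c$. Fix such a marking and close the linear order to a circle.

The marked vertices of each colour are then consecutive among all marked vertices. Otherwise, take two of the same colour such that other colours are marked on both sides between them. Add one marked vertex of every other colour and, if these all lie on one side, a marked vertex of one of these colours from the other side. This gives $r+1$ or $r+2$ vertices on the circle with neighbours coloured differently, a contradiction.

So the circle splits into $r$ segments, each containing all marked vertices of one colour. The complement of a segment contains no whole group of that colour and hence meets at most two of them. Thus all but $2n/k+O(1)$ vertices lie in the segment of their colour. Opening the circle yields $r$ or $r+1$ intervals, which we number upwards from $0$ to define $L$. Every edge of $K_c$ between two correctly placed vertices belongs to $T_L$, so $|X\setminus T_L|\le2n^2/k+o(n^2)$.\qed

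\begin{lemma}\label{lem:approx}
For $\eps>0$, the diagrams $D$ with $|D\setminus T_L|>\eps m$ for all $L:V\to\{0,\dots,r\}$ form a negligible family. Consequently, $|\mathcal P(n,m)|=(et/m)^me^{o(m)}$.
\end{lemma}
{\em Proof.}
Take $\xi$ from Lemma~\ref{lem:stab} for $\eps/50$. Fix a linear extension of $D$, and apply the container theorem to the monotone cycles of length $r+1$ and to those of length $r+2$. This gives $S,S'\subseteq D$ of size $o(m)$ such that $D':=D\setminus(S\cup S')$ lies in a graph $X=f(S)\cap f'(S')$ with at most $\xi n^\ell$ monotone cycles of either length. The choice of the linear order and of $S,S'$ contributes a factor $e^{o(m)}$ to the weight.

If $|X|<t-\xi n^2$, the possible $D'$ have weight at most $e^{p|X|}\le e^{m-2\xi m}$. Otherwise $|X\setminus T_L|\le\eps n^2/50$ for some $L$, and $D'$ has at least $\eps m/2$ arcs in $X\setminus T_L$. By (\ref{eq:tail}) with $\Lambda=e$, the weight is then at most $e^{m-\eps m/4}$. This proves the first claim. As the subsets of each $T_L$ have weight at most $e^m$, it follows that $\mathcal P(n,m)$ has weight $e^{m+o(m)}$.\qed

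~

The next lemma will exclude vertices with many misplaced arcs. Fix $0<\sigma\le1/2$ and put $s:=\lceil\sigma d\rceil$. Given colours $i,i'$, let $\ell\in\{r-1,\dots,2r-2\}$ be congruent to $i'-i$. A pair of $s$-element sets $X\subseteq V_i$, $Y\subseteq V_{i'}$ is {\em separated} in $G\subseteq K_c$ if $G$ has no unit path of length $\ell$ from $X$ to $Y$. Call $G$ {\em rich} if it has at most $e^{-22d}p^{-2s}$ separated pairs for all $i,i'$.

\begin{lemma}\label{lem:rich}
The subgraphs of $K_c$ that are not rich form a negligible family, uniformly for balanced $c$.
\end{lemma}
{\em Proof.}
Fix $i,i'$, and let $g$ be the weight of the graphs with too many separated pairs for these colours. Choose positive constants $\beta_1,\beta_2,\beta_3,\xi$, each sufficiently small compared to $\sigma$ and its predecessors. Take a set $U$ of $u:=\lceil\beta_3n\rceil$ new vertices. On the disjoint union of $K_c$, $U\times V_i$, and $U\times V_{i'}$, consider the hypergraph of all cycles that consist of a unit path of length $\ell$ from some $x\in V_i$ to some $y\in V_{i'}$ and of two pairs $(z,x)\in U\times V_i$ and $(z,y)\in U\times V_{i'}$. If we extend each of our graphs by joining every $z\in U$ to a separated pair, we obtain independent sets $I$ of total weight at least $ge^{-22du}$.

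Apply the container theorem so that each $f(S)$ spans at most $\xi n^{\ell+2}$ cycles. We claim that for fixed $S$ the sets $I\setminus S$ have weight at most $e^{m-23du}$. If $|K_c\setminus f(S)|>\beta_2n^2$, their weight is at most $\exp(m-2\beta_2m+8du)$, which suffices by the choice of $\beta_3$.

Otherwise, consider a vertex $z\in U$ for which $f(S)$ contains at least $\beta_1n$ pairs on each of the two sides. By the choice of $\beta_2$, it lies on at least $\beta_1^2(2r)^{-\ell}n^{\ell+1}$ cycles in $f(S)$. By the choice of $\xi$, there are at most $u/2$ such vertices. For each other $z$, collect the pairs of $f(S)$ on its smaller side. These are at most $\beta_1nu$ pairs in all, and $I\setminus S$ contains at least $su/2-o(m)\ge su/3$ of them. Now (\ref{eq:tail}) with $\Lambda=1/\beta_1$ bounds the weight by $\beta_1^{su/3}e^{m+12du}$, which suffices by the choice of $\beta_1$.

Summing over $S$, we get $g\le e^{m-du+o(m)}$, and $du\ge\beta_3m$.\qed

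\section{The exact shape}

Fix $0<\eps<1$, put $\kappa:=\eps/10$, and take $B$ and $\eta$ from Lemma~\ref{lem:tests}. Since $d/\Delta=O(\mu/\eta)$, we can choose the constant $\sigma$ so small that
\begin{equation}\label{eq:sigma}
 \big(\sigma^{-4rs}e^{16\sigma d}\big)^{2/\Delta}\le e^{\kappa\mu}.
\end{equation}

Given a diagram $D$ and a layering $L$, call the arcs in $D\setminus T_L$ {\em bad}. Call $L$ {\em optimal} if it minimizes their number among all maps $V\to\mathbb Z$. Let $H$ be the set of vertices that have degree above $Bd$ or meet more than $4rs$ bad arcs. Then $D$ is the disjoint union of the set $R$ of arcs meeting $H$, the set $F$ of the other bad arcs, and a remainder $G\subseteq T_L$. Note that $G\in\mathcal A_{|G|}(c)$.

Call $L$ {\em admissible} if its colouring is balanced, its values lie in $[-rn,rn]$, and all but $o(n)$ vertices have their level in $\{0,\dots,r\}$.

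\begin{lemma}\label{lem:tame}
Almost every $D\in\mathcal P(n,m)$ has an admissible optimal layering for which $|H|=o(n)$, $|G|=m-o(m)$, and $G$ is rich.
\end{lemma}
{\em Proof.}
Let $L$ be optimal. Shortening every gap of more than $r$ between consecutive values of $L$ to $r$ does not change $T_L$. So we may assume that the values differ by at most $rn$, and only $n^{O(n)}$ layerings need to be considered. By Lemma~\ref{lem:approx} we may assume that there are $o(m)$ bad arcs. Hence we may also assume that neither $D\cap T_L$ nor any of its subsets with $m-o(m)$ arcs lies in a prescribed family which is negligible uniformly in $L$.

This gives first $|T_L|\ge t-o(n^2)$, since the subsets of $T_L$ have weight at most $e^{p|T_L|}$. So $c$ is balanced and $|M_L|=o(n^2)$. For a small constant $\beta>0$, let $i^-$ and $i^+$ be the levels of the $\lceil\beta n\rceil$-th lowest and highest vertex. Suppose that $i^+-i^->r$. Take monochromatic sets $X$ on levels $\le i^-$ and $Y$ on levels $\ge i^+$ with at least $\beta n/r$ elements each. If their colours differ, all pairs between them are missing. If not, they are at least $2r$ levels apart, and each vertex of another colour forms missing pairs with all of $X$ or with all of $Y$. Both cases contradict $|M_L|=o(n^2)$. Letting $\beta$ tend to $0$ slowly and shifting $i^-$ to $0$ makes $L$ admissible.

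By (\ref{eq:tail}) with $\Lambda=e$, the subsets of $T_L$ in which some $\lceil\beta n\rceil$ vertices meet at least $15\beta m$ arcs are negligible. So any $\lceil\beta n\rceil$ vertices meet at most $16\beta m$ arcs of $D$. As $B>32$ and $\beta$ is arbitrary, only $o(n)$ vertices have degree above $Bd$. Also, only $o(m)/s=o(n)$ vertices meet more than $4rs$ bad arcs. Hence $|H|=o(n)$, and then $|R|=o(m)$ and $|G|=m-o(m)$. By Lemma~\ref{lem:rich} we may finally assume that $G$ is rich.\qed

~

Call these diagrams {\em tame}, and fix one such layering for each of them.

\begin{lemma}\label{lem:count}
Let $L$ be admissible, and put $n_L:=a_m(c)e^{-p|M_L|/2}$. At most $(1+o(1))n_L$ tame diagrams with layering $L$ have $F=\emptyset$. If $\mu\ge(1+\eps)\ln m$, only $o(n_L)$ tame diagrams with layering $L$ have $H\ne\emptyset$ or $F\ne\emptyset$.
\end{lemma}
{\em Proof.}
In this proof each arc has weight $2p$ instead of $p$, and (\ref{eq:tail}) and (\ref{eq:small}) are used accordingly.

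(i) We first show that, for fixed rich $G$ and $1\le h=o(n)$, the pairs $(H,R)$ with $|H|=h$ that can occur together with $G$ satisfy
\begin{equation}\label{eq:stars}
 \sum_{(H,R)}(2p)^{|R|}\le e^{-dh}.
\end{equation}
The {\em star} of $v\in H$ is the set of arcs between $v$ and $V\setminus H$. We claim that each $v\in H$ is of one of three kinds: it has at least $s$ neighbours in $H$, or its star has at least $55d$ arcs, or its neighbours outside $H$ include two disjoint sets forming a separated pair.

Suppose that $v$ is not of the first two kinds. Then it meets more than $4rs$ bad arcs. For a neighbour $x\notin H$ put $\iota(x):=1$ if $(x,v)\in D$ and $\iota(x):=0$ if $(v,x)\in D$, and put $\lambda(x):=L(x)+r\iota(x)$. If $v$ is placed on level $i$, its arc to or from $x$ is bad unless $i<\lambda(x)<i+r$. Let $\lambda^-$ and $\lambda^+$ be the $rs$-th smallest and largest of these values, counted with multiplicity. If $\lambda^+-\lambda^-\le r-2$, moving $v$ to level $\lambda^--1$ would leave fewer than $2rs+s$ bad arcs at $v$, contrary to optimality.

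So there are monochromatic $s$-element sets $X,Y$ of neighbours with $\lambda(y)-\lambda(x)\ge r-1$ for all $x\in X$, $y\in Y$. The length $\ell$ belonging to their colours is congruent to $\lambda(y)-\lambda(x)$ and hence at most that number. By (\ref{eq:adv}), a unit path of length $\ell$ from $x$ to $y$ in $G$ would have at most $\iota(y)-\iota(x)$ backward arcs. Closing it through $v$ adds $\iota(x)+1-\iota(y)$ backward arcs and gives a cycle with at most one. Thus $(X,Y)$ is separated, and the claim holds.

All possible stars at $v$ together have weight at most $e^{4pn}\le e^{16d}$. Those of the second kind have weight at most $2^{-55d}e^{32d}\le e^{-3d}$. Those of the third kind have weight at most
\[ r^2e^{-22d}p^{-2s}(4p)^{2s}e^{16d}\le e^{-3d}. \]
If $h_1$ vertices are of the first kind, there are at least $h_1s/2$ arcs inside $H$. By (\ref{eq:tail}) with the constant $\Lambda=e^{38/\sigma}$, the choices for these arcs have weight at most $\Lambda^{-h_1s/2}\exp(2\Lambda ph^2)\le e^{-19dh_1+o(dh)}$. The set $H$ and the kinds can be chosen in at most $(3n)^h$ ways. So the sum in (\ref{eq:stars}) is at most $(3n)^he^{-3dh+o(dh)}\le e^{-dh}$.

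(ii) Now fix $F$, and choose a maximal subgraph $\Phi\subseteq F$ of maximum degree at most $\Delta$. For an arc $(x,y)\in\Phi$, let $\ell\in\{r,\dots,2r-1\}$ be congruent to $|L(y)-L(x)|$. If $L(y)-L(x)\ge r$, take as tests all unit paths of length $\ell$ from $x$ to $y$. By (\ref{eq:adv}), such a path in $T_L$ has no backward arc. If $L(y)\le L(x)$, take those from $y$ to $x$, which in $T_L$ have at most one backward arc. In both cases $G$ contains none of them, because $D$ is a diagram. Take also the $o(n^2)$ missing pairs as tests.

By Lemma~\ref{lem:tests}, the number of possible $G$ with $j=m-|F|-|R|$ edges is at most
\[ a_je^{-(1-2\kappa)\mu|\Phi|-p|M_L|/2}\le n_L(2p)^{|F|+|R|}e^{-(1-2\kappa)\mu|\Phi|}. \]
By (\ref{eq:stars}), for given $h\ge1$ and $|R|$, each $G$ allows at most $(2p)^{-|R|}e^{-dh}$ pairs $(H,R)$. Hence the number of tame diagrams with the given $L$ and $F$ is at most
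\[ n_L(2p)^{|F|}e^{-(1-2\kappa)\mu|\Phi|}\Big(1+\sum_{h\ge1}me^{-dh}\Big). \]
The last sum accounts for $H\ne\emptyset$ and is $o(1)$. This proves both claims as far as $F=\emptyset$ is concerned.

(iii) It remains to sum over $F\ne\emptyset$. The choices for $\Phi$ with $k\ge1$ arcs have weight at most $(2pn^2)^k\le(8m)^k$. Every arc of $F\setminus\Phi$ meets one of the at most $2k/\Delta$ vertices of degree $\Delta$ in $\Phi$. Each of these meets at most $4rs$ arcs of $F$, and by (\ref{eq:small}) the choices for them have weight at most $\sigma^{-4rs}e^{16\sigma d}$. By (\ref{eq:sigma}),
\[ \sum_{F\ne\emptyset}(2p)^{|F|}e^{-(1-2\kappa)\mu|\Phi|}\le\sum_{k\ge1}\big(8me^{-(1-3\kappa)\mu}\big)^k. \]
This is $o(1)$, since $\mu\ge(1+\eps)\ln m$ implies $(1-4\kappa)\mu\ge\ln m$.\qed

~

Call a layering {\em regular} if its colouring is balanced, its values lie in $\{0,\dots,r\}$, and $|L_0|$ and $|L_r|$ differ by at most $n^{2/3}$. A balanced colouring belongs to $2^{|V_0|}$ layerings with values in $\{0,\dots,r\}$, and by Chebyshev's inequality almost all of these are regular. Let $N$ be the number of {\em regular pairs} $(L,G)$, that is, pairs with $L$ regular and $G\in\mathcal A_m(c)$. Then $N=(1-o(1))\sum_c2^{|V_0|}a_m(c)$, summed over balanced $c$.

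\begin{lemma}\label{lem:levels}
The sum of $n_L$ over all admissible but not regular $L$ is $o(N)$.
\end{lemma}
{\em Proof.}
Fix $c$. We show that the corresponding sum of $e^{-p|M_L|/2}$ is $o(2^{|V_0|})$. Call a vertex outside $L_0\cup\dots\cup L_r$ {\em remote} if it forms missing pairs with at least $n/4r$ vertices inside this set. Every vertex on a level $\le-2$ is remote: either its colour is not $r-1$ and it misses all of $L_{r-1}$, or its level is at most $-r-1$ and it misses all of $L_0\cup L_r$. The same holds for levels $\ge r+2$.

If there are $i$ remote vertices, they and their levels can be chosen in at most $(3rn^2)^i$ ways, and $|M_L|\ge in/4r$. They therefore contribute a factor of at most $z^i$, where $z:=3rn^2e^{-pn/8r}=o(1)$.

If $|L_0|,|L_r|\ge n/4r$, the vertices on levels $-1$ and $r+1$ are remote too, since they miss $L_r$ and $L_0$, respectively. Such layerings contribute at most $2^{|V_0|}\sum_{i\ge1}z^i$ if they have a remote vertex, and only $o(2^{|V_0|})$ of those without one are not regular.

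Otherwise, the levels of the vertices that are not remote are determined by the sets $L_{-1}$ and $L_{r+1}$, which have size $o(n)$, and by the smaller of $L_0$ and $L_r$, which has at most $(1/4+o(1))|V_0|$ elements. These layerings contribute at most $2^{0.9|V_0|}\sum_{i\ge0}z^i$.\qed

\begin{theorem}\label{thm:shape}
Let $r\ge2$, $0<\eps<1$, and $n^{1+1/r}\ll m\ll n^{1+1/(r-1)}$.

(a) If $m\ge(1+\eps)m_r$, almost every poset in $\mathcal P(n,m)$ has exactly $r+1$ levels, the lowest and highest with $n/2r+o(n)$ elements and the others with $n/r+o(n)$, and no element of the highest level covers one of the lowest. Moreover, the poset given by a uniformly chosen regular pair has total variation distance $o(1)$ from a uniform member of $\mathcal P(n,m)$.

(b) If $m\le(1-\eps)m_r$, almost no poset in $\mathcal P(n,m)$ is $r$-layered.
\end{theorem}
{\em Proof.}
By the definition of $m_r$, we have $\mu=(m/m_r)^r(1+1/r)\ln n$. Hence $\mu\ge(1+\eps)\ln m$ in (a) and $\mu\le(1-\eps)\ln m$ in (b).

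Let $L$ be regular and $G$ uniform in $\mathcal A_m(c)$ or $\mathcal A_{m-1}(c)$. For a vertex $x$ and a set $Y$ of vertices of other colours, Lemma~\ref{lem:tests} gives
\begin{equation}\label{eq:nbr}
 \Pr(x\mbox{ has no neighbour in }Y)\le e^{-p|Y|/2}.
\end{equation}
So, with probability $1-e^{-\Omega(d)}$, each vertex of each $L_i$ with $i\ge1$ covers a vertex of $L_{i-1}$. In this case $L$ is the height function of the poset, and the poset determines $(L,G)$. In particular, $|\mathcal P(n,m)|\ge(1-o(1))N$.

(a) The sum of $n_L$ over all regular $L$ is $N$. By Lemmas~\ref{lem:count} and \ref{lem:levels}, all but $o(N)$ tame diagrams have a regular layering and $H=F=\emptyset$, so that they come from a regular pair. With Lemma~\ref{lem:tame} and the previous paragraph, this proves all assertions.

(b) An optimal layering of an $r$-layered poset has no bad arcs. So by Lemmas~\ref{lem:count} and \ref{lem:levels} there are $O(N)$ tame $r$-layered posets, and it suffices to show that $|\mathcal P(n,m)|\gg N$.

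Fix a regular $L$ and $(x,y)\in L_0\times L_r$, and take as tests all directed paths from $x$ to $y$ in $T_L$. Their lengths are at most $r$, and $\Sigma(\Pi)=(1+o(1))\mu$. By Lemma~\ref{lem:tests}, a proportion of at least $m^{\eps/2-1}$ of the $G\in\mathcal A_{m-1}(c)$ contain none of them, and at least half of these $G$ have the height function $L$. By (\ref{eq:adv}), every path from $y$ to $x$ has at least two backward arcs. Therefore $G\cup\{(x,y)\}$ is a diagram. It still has the height function $L$, so it determines $L$, $x$, $y$, and $G$. Since $a_{m-1}\ge pa_m$, we obtain $\Omega(pn^2m^{\eps/2-1}N)=\Omega(m^{\eps/2}N)$ members of $\mathcal P(n,m)$.\qed

\section{The lower bound}

Assume now that $(1+\eps)m_r\le m\ll n^{1+1/(r-1)}$. By Theorem~\ref{thm:shape}, we may generate the unknown poset $P$ from a uniform regular pair. Two properties of this model are needed.

(I) Each element is comparable to at most $2r(Bd)^{r-1}=o(n)$ elements whose level differs from its own by less than $r$. This follows from the degree bound.

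(II) With probability $1-o(1)$, the set $E$ of incomparable pairs in $L_0\times L_r$ has size $o(n)$. Indeed, Lemma~\ref{lem:tests}, applied to the unit paths of length $r$ between such a pair, gives $\mathbb E|E|\le n^2e^{-(1-2\kappa)\mu}\le n^2/m$.

The pairs that have to be compared turn out to be essentially those in
\[ Q_L:=(L_0\times L_{r-1})\cup(L_1\times L_r),\qquad |Q_L|=n^2/r^2+o(n^2). \]

\begin{theorem}\label{thm:lower}
Let $(1+\eps)m_r\le m\ll n^{1+1/(r-1)}$ and $\beta>0$. An algorithm that makes at most $q=\lfloor(1/r^2-\beta)n^2\rfloor$ comparisons identifies a uniform $P\in\mathcal P(n,m)$ with probability $o(1)$, even if it is randomized and knows $m$. In particular, $e(n,m)\ge n^2/r^2-o(n^2)$.
\end{theorem}
{\em Proof.}
We may assume that the algorithm is deterministic and never repeats a comparison. Suppose that it identifies a poset which comes from a regular pair $(L,G)$ and has $|E|\le n$. Record $L$, $E$, the graph $G':=G\setminus Q_L$, and the set $J\subseteq\{1,\dots,q\}$ of times at which an arc of $G\cap Q_L$ is compared.

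The run of the algorithm can be reconstructed from this record. For a pair whose levels differ by less than $r-1$, the answer is determined by $G'$. For a pair whose levels differ by $r$, it is determined by $E$. A pair in $Q_L$ is comparable if and only if $G'$ joins it by a directed path or the current time lies in $J$. Hence the record determines the poset.

There are $e^{o(m)}$ choices for $L$ and $E$. Together, $G'$ and $J$ consist of at most $m$ out of at most $t-|Q_L|+q\le t-\beta n^2/2$ possible elements, which leaves at most $p^{-m}(1+p)^{t-\beta n^2/2}\le p^{-m}e^{(1-\beta)m}$ choices. So these posets form a negligible family.\qed

~

For algorithms that must be correct on all posets, the bound also follows from the inequality in \cite[Lemma~1]{H}. It says that such an algorithm compares all pairs in $Q(P)$, the set of covering and anti-covering pairs. Here $(x,y)$ is {\em anti-covering} if $x\not\le y$, every element below $x$ is below $y$, and every element above $y$ is above $x$. By (I) and (II), all but $o(n^2)$ pairs of $Q_L$ are incomparable and share no element with a pair of $E$, and all such pairs are anti-covering. Together with the next theorem, this shows that $|Q(P)|=n^2/r^2+o(n^2)$ for almost all $P$, so Heitzig's inequality is asymptotically exact in every phase.

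\section{A simple algorithm}

Call $z\notin\{x,y\}$ a {\em witness} for the ordered pair $(x,y)$ if
\[ x<z<y,\quad\mbox{or}\quad z<x\mbox{ and }z\not<y,\quad\mbox{or}\quad y<z\mbox{ and }x\not<z. \]
In the first case $x<y$, and in the other two $x\not<y$. Comparing $z$ with $x$ and $y$ shows whether it is a witness, and of which type. The algorithm $\psi$ in Figure~\ref{fig:alg} uses pivots, as Quicksort does, and makes no attempt to find the levels. It learns every poset in two rounds of comparisons and time $O(n^3)$.

\begin{figure}[ht]
\caption{The algorithm $\psi$}\label{fig:alg}
\begin{tabbing}
~~~~~~\=output:~~~\=~~~~~\=\kill
\>input:\>a comparison oracle for a partial order $P$ on $n\ge3$ elements\\
\>output:\>$P$\\[2mm]
\>~~1\>declare the first $k=\lceil n/(\ln n)^{1/4}\rceil$ elements to be pivots\\
\>~~2\>compare each pivot with all other elements\\
\>~~3\>{\bf for} all pairs $\{x,y\}$ of non-pivots {\bf do}\\
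\>~~4\>\>{\bf if} $(x,y)$ or $(y,x)$ has no pivot as a witness {\bf then} compare $x,y$\\
\>~~5\>read off the remaining pairs from their witnesses and return $P$
\end{tabbing}
\end{figure}

\begin{theorem}\label{thm:alg}
If $r\ge2$ and $(1+\eps)m_r\le m\ll n^{1+1/(r-1)}$, then $\psi$ makes $n^2/r^2+o(n^2)$ comparisons on average over $\mathcal P(n,m)$, and hence
\[ e(n,m)=n^2/r^2+o(n^2). \]
If $n\ln n\ll m\le n^{1+o(1)}$, it makes $o(n^2)$ comparisons on average.
\end{theorem}
{\em Proof.}
Put $w:=\lfloor\sqrt{\ln n}\rfloor$, and call an ordered pair {\em hard} if it has fewer than $w$ witnesses. Since $\mathcal P(n,m)$ is closed under relabelling, we may regard the pivots as a random $k$-element set independent of $P$. It avoids $w$ given elements with probability at most $e^{-kw/n}=o(1)$, and line~2 takes $o(n^2)$ comparisons. So the average cost exceeds the expected number of hard pairs by at most $o(n^2)$.

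(i) In the first range, generate $P$ from a uniform regular pair. By Theorem~\ref{thm:lower}, it suffices to show that the expected number of hard pairs outside $Q_L$ is $o(n^2)$.

Split each level into $2w$ almost equal parts. By (\ref{eq:nbr}), with probability $1-o(1)$ each vertex has at least $2w$ neighbours in each adjacent level. For $x\in L_i$ with $i\ge1$, fix $2w$ lower covers in $L_{i-1}$. By (I), each of them lies below only $o(n)$ elements of level at most $i+r-2$. So all but $o(n)$ elements $y$ on these levels differ from the $2w$ covers and lie above fewer than $w$ of them, and then $(x,y)$ is not hard. Dually, for $y\in L_j$ with $j\le r-1$, the pair $(x,y)$ is hard for only $o(n)$ elements $x$ of level at least $j-r+2$. This deals with all pairs with $L(y)-L(x)\le r-2$.

The pairs with $L(y)-L(x)=r-1$ form $Q_L$. For $(x,y)\in L_0\times L_r$, split $L_1$ into $w$ almost equal parts. By Lemma~\ref{lem:tests}, the probability that no unit path of length $r$ from $x$ to $y$ passes through a given part is at most $e^{-\mu/2w}$. Since $\mu\ge\ln n\ge w^2$, the pair is hard with probability at most $we^{-w/2}=o(1)$.

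(ii) In the second range, Lemma~\ref{lem:tests}(a) applies for every fixed $r$. So $|\mathcal P(n,m)|$ is at least $e^{-o(m)}$ times the number of all graphs on $V$ with $m$ edges. Each such graph has at most $n!=e^{o(m)}$ acyclic orientations. Fix a small $\beta>0$ and put $u:=\lceil\beta n\rceil$. By Chernoff's bound, the proportion of graphs in which some two disjoint $u$-element sets are joined by fewer than $\beta du$ edges is at most $4^ne^{-\beta^2m/4}$. Hence almost no $P\in\mathcal P(n,m)$ has such a covering graph.

For all other $P$, any set of $2u$ elements contains an element with at least $\beta d\ge w$ upper covers in the set, and one with that many lower covers in the set, as one sees by halving the set along a linear extension. Now fix $y$. Among any $2u$ elements $x<y$, the first of these two has $w$ witnesses for $(x,y)$. Among any $2u$ elements $x\not\le y$, the second one has. So there are fewer than $4un$ hard pairs, and $\beta$ was arbitrary.\qed

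\end{document}
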